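\documentclass[10pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\ic}{{}^{\mathrm{ic}}}
\newcommand{\oS}{\overline{S}}
\newcommand{\oT}{\overline{T}}
\newcommand{\nn}{\|\cdot\|}

\title{On the closure of the generalized parallel sum of two maximal monotone operators of Gossez type (D)}
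\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} In a nonreflexive Banach space the generalized parallel sum of two maximal monotone operators of Gossez type (D) need not be maximal monotone, and one restores maximality by forming the sum in the biduals. We ask whether the classical sum determines this extended one. Under interiority-type conditions we show that the extended sum is the weak$\times$norm closure of the classical sum and its only maximal monotone extension. This holds in spaces with the point of continuity property, in subspaces of L-embedded spaces, such as $L^1$ and $BV$, and in those subspaces of order continuous Banach lattices which do not contain $c_0$. Among Banach lattices, the absence of $c_0$ is both necessary and sufficient. We also prove that the hypothesis under which Bo\c{t} and L\'aszl\'o obtained the equality of the two sums cannot be weakened.

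\section{Introduction and preliminaries}

Given a real nonzero Banach space $X$ and a multivalued operator $S:X\tto X^*$, we write $G(S)$, $D(S)$, $R(S)$ and $S^{-1}$ for its graph, domain, range and inverse. The \emph{parallel sum} of two monotone operators $S,T:X\tto X^*$ is
$$S||T:=(S^{-1}+T^{-1})^{-1}.$$
Thus $x^*\in S||T(x)$ means that $x$ splits as $u+w$ with $x^*\in S(u)\cap T(w)$. Passty \cite{Pa} studied this operation in Hilbert spaces. For a second Banach space $Y$, a monotone operator $T:Y\tto Y^*$ and a linear continuous mapping $A:X\to Y$, Penot and Z\u{a}linescu \cite{PZ} introduced the \emph{generalized parallel sum}
$$S||_AT:=(S^{-1}+(A^*TA)^{-1})^{-1}.$$

Without reflexivity the splitting may exist only in the bidual. For this reason Simons \cite{Si}, whose results cover $S||T$, and Bo\c{t} and L\'aszl\'o \cite{BL}, who treat $S||_AT$, work with the Gossez closures $\oS$ and $\oT$ of two operators of type (D). The \emph{extended generalized parallel sum}
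$$\oS||_A\oT:X\tto X^*,\qquad \oS||_A\oT(x):=(\oS^{-1}+(A^*\oT A^{**})^{-1})^{-1}(x),$$
is shown in \cite{BL} to be maximal monotone of type (D) under a regularity condition. Some restriction on the class of operators is to be expected, since even the ordinary sum theorem is now known to fail in general \cite{Ya,Bo}. For $S||_AT$ itself, the conclusion of \cite{BL} needs the extra hypothesis $D(\oS)\subseteq X$, which makes the two sums equal. This hypothesis is also known as ultramaximal monotonicity (see \cite{BS,Yao}). In a nonreflexive space it fails already for the normal cone operator of the unit ball.

We address here the following question: \emph{when the two sums are different, does $S||_AT$ still determine $\oS||_A\oT$?} The answer depends on the geometry of $X$. Under an interiority-type condition on the ranges we prove that
\begin{equation}\label{formula}
G(\oS||_A\oT)=\cl_{w\times\nn}G(S||_AT)
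\end{equation}
and that $S||_AT$ has exactly one maximal monotone extension. We do so for a class of spaces $X$ which contains all spaces with the Radon--Nikod\'ym property, but also $L^1$, spaces of measures and $BV$. In any space containing $c_0$, the same conditions allow $S||_AT$ to be empty. For Banach lattices, and for subspaces of order continuous Banach lattices, this is the only obstruction.

Apart from \cite{Si,BL}, the closest earlier work we know concerns common support functionals of two convex bodies, that is, the range of the parallel sum of two normal cone operators. Edelstein and Thompson \cite{ET} found a bounded closed convex body in $c_0$ which shares no nonzero support functional with the unit ball, and our example in $c_0$ is an easy relative of theirs. Borwein, Jim\'enez-Sevilla and Moreno \cite{BJM} showed that no such pair of unit balls exists in a space with the convex point of continuity property. The idea of using points of continuity comes from their result. Weak points of continuity, however, are not available in $L^1[0,1]$, so we work with a finer topology, and we apply it to the nonconvex graph of a monotone operator.

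The rest of this section collects the results that we quote. In Section 2 we introduce the finer topology and find spaces in which it has many points of continuity. In Section 3 we show that every such point of $G(\oS||\oT)$ belongs to $G(S||T)$ and deduce \eqref{formula}. Section 4 treats Banach lattices and the case in which the two sums coincide.

\subsection{Elements of convex analysis and Banach space theory}

We regard $X$ as a subspace of $X^{**}$, denote its closed unit ball by $B_X$ and equip $X\times X^*$ with the sum norm. The symbols $w$ and $w^*$ stand for the weak and weak$^*$ topologies. Closures, interiors and lower semicontinuous hulls (also written $\cl$) refer to the norm unless a topology is indicated. We write $\co C$ for the convex hull of a set $C$, $\delta_C$ for its indicator function and $\pr$ for coordinate projections. For a convex set $C$, the relation $0\in\ic C$ means that $\cone C:=\bigcup_{\lambda>0}\lambda C$ is a closed linear subspace. We need the following form of the open mapping theorem.

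\begin{lem}[{see \cite[Lemma 1]{Si}}]\label{open}
Let $L:E\to F$ be a linear continuous mapping between Banach spaces, $f$ a proper, convex and lower semicontinuous function on $E$ and $b\in\inte L(\dom f)$. Then $b\in\inte L(\{f\le\kappa\})$ for some real number $\kappa$.
\end{lem}

The space $X$ has the \emph{point of continuity property} (PCP) if each nonempty bounded subset of $X$ has nonempty relatively weakly open subsets of arbitrarily small diameter. The Radon--Nikod\'ym property implies the PCP.

A Banach space $Z$ is \emph{L-embedded} if $Z^{**}=Z\oplus Z_s$ for a subspace $Z_s$ such that $\|z+s\|=\|z\|+\|s\|$ for all $z\in Z$ and $s\in Z_s$. All abstract $L^1$-spaces and all preduals of von Neumann algebras are L-embedded (see \cite[Section IV.1]{HWW}).

We say that $X$ \emph{contains $c_0$} if it has a subspace isomorphic to $c_0$. By the Bessaga--Pe\l czy\'nski theorem \cite{BP}, this is the case whenever $X$ contains a sequence $(d_n)$ with $\inf_n\|d_n\|>0$ whose sums $\sum_{k\le n}\pm d_k$ are bounded uniformly in $n$ and in the signs. A Banach lattice which does not contain $c_0$ is order continuous (see \cite[Theorem 1.c.4]{LT}).

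If $E$ is an order continuous Banach lattice, $y\in E_+$ and $\delta>0$, then a theorem of Dodds and Fremlin (see \cite[Theorem 4.18]{AB}) provides $f\in E^*_+$ with $\la(|g|-f)^+,y\ra\le\delta$ for all $g\in B_{E^*}$. In particular,
\begin{equation}\label{DF}
\|z\|\le\la f,z\ra+\delta\quad\mbox{whenever }0\le z\le y.
\end{equation}

\subsection{Monotone operators and their parallel sums}

The \emph{Gossez closure} $\oS:X^{**}\tto X^*$ of a monotone operator $S:X\tto X^*$, maximal or not, is given by
$$G(\oS):=\{(x^{**},x^*):\la x^{**}-y,x^*-y^*\ra\ge0\ \ \forall(y,y^*)\in G(S)\}.$$
A maximal monotone operator $S$ is \emph{of type (D)} if each point of $G(\oS)$ is the $w^*\times\nn$-limit of a bounded net in $G(S)$. Subdifferentials of proper, convex and lower semicontinuous functions are of type (D) (see \cite{Go}).

A \emph{representative function} of a maximal monotone operator $S$ is a convex and lower semicontinuous function $h_S$ on $X\times X^*$ such that
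$$\gamma_S(x,x^*):=h_S(x,x^*)-\la x^*,x\ra$$
is nonnegative and vanishes exactly on $G(S)$. One example is the Fitzpatrick function \cite{Fi}
$$\varphi_S(x,x^*):=\sup\{\la y^*,x-y\ra+\la x^*,y\ra:(y,y^*)\in G(S)\}.$$
For $S=\partial f$, another one is $f(x)+f^*(x^*)$. Once $h_S$ has been chosen, we put $P_S:=\pr_{X^*}(\dom h_S)$. This is a convex set containing $R(S)$.

If $D(S)$ is bounded and $h_S=\varphi_S$, then $P_S=X^*$. Indeed, for $(u,u^*)\in G(S)$ and any $x^*\in X^*$, monotonicity gives $\varphi_S(u,x^*)\le\sup_{y\in D(S)}\{\la u^*,u-y\ra+\la x^*,y\ra\}<+\infty$.

The following Br\o ndsted--Rockafellar property is due to Marques Alves and Svaiter. It is \cite[Theorem 3.4]{MS1}, whose hypothesis on $h_S^*$ holds for all operators of type (D) by \cite{MS2}.

\begin{thm}\label{BR}
Let $S$ be maximal monotone of type (D) with representative function $h_S$, and let $\eps,\lambda>0$. If $\gamma_S(x,x^*)<\eps$, then there is $(y,y^*)\in G(S)$ with $\|y-x\|<\lambda$ and $\|y^*-x^*\|<\eps/\lambda$. In particular, $P_S\subseteq\cl R(S)$.
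\end{thm}

With $\Delta:=\{(v^*,A^*v^*):v^*\in Y^*\}$, the interiority-type regularity condition of \cite{BL} reads
\begin{equation}\label{RC}
(0,0,0)\in\ic\big(\dom h_T\times P_S-\im A\times\Delta\big).
\end{equation}

\begin{thm}[{\cite[Theorems 3.1, 3.2, 4.1 and 4.4]{BL}}]\label{BLthm}
Let $S:X\tto X^*$ and $T:Y\tto Y^*$ be maximal monotone of type (D) with representative functions $h_S$ and $h_T$, and let $A:X\to Y$ be linear and continuous.
\begin{enumerate}
\item[(a)] If \eqref{RC} holds, then $\oS||_A\oT$ is maximal monotone of type (D). If also $D(\oS)\subseteq X$, then it equals $S||_AT$.
\item[(b)] For $Y=X$ and $A=\id_X$, condition \eqref{RC} is equivalent to $0\in\ic(P_S-P_T)$. When it holds, the lower semicontinuous hull of
$$(h_S\square_1h_T)(x,x^*):=\inf\{h_S(u,x^*)+h_T(w,x^*):u+w=x\}$$
is a representative function of $\oS||\oT:=\oS||_{\id_X}\oT$.
\item[(c)] If $0\in\ic(\pr_Y(\dom h_T)-\im A)$, then $A^*TA$ is maximal monotone of type (D). The lower semicontinuous hull of $(x,x^*)\mapsto\inf\{h_T(Ax,v^*):A^*v^*=x^*\}$ is a representative function of it.
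\end{enumerate}
\end{thm}

\section{A point of continuity property}

In this section we construct a topology between the weak and the norm topology. It is coarse enough that suitable differences of points approaching an element of $X^{**}\setminus X$ are small in it. In many spaces it is also fine enough to have points of continuity on closed bounded sets.

\subsection{A topology adequate for the parallel sum}

\begin{defn}
A seminorm $q$ on $X$ is an \emph{L-seminorm} if $q(x)=\|jx\|$ for some linear continuous mapping $j$ from $X$ into an L-embedded space. We denote by $\tau$ the coarsest topology on $X$ which makes continuous all elements of $X^*$ and all functions
$$\phi_{q,y}(x):=q(x-y)-q(x),$$
where $q$ is an L-seminorm and $y\in X$.
\end{defn}

The generating functions are real-valued and Lipschitz. Hence $\tau$ is completely regular, finer than the weak topology and coarser than the norm topology.

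\begin{lem}\label{diff}
Let $K\subseteq X$ be convex, let $u^{**}\in X^{**}$ belong to its weak$^*$ closure and suppose that $r:=\dist(u^{**},X)>0$. Then for each $x\in X$ and each $\tau$-neighborhood $V$ of $x$ there are $u,v\in K$ with
$$x+u-v\in V\quad\mbox{and}\quad\|u-v\|>r/2.$$
\end{lem}

\begin{proof}
We may assume that $V$ consists of the points at which finitely many functionals $x_l^*\in X^*$ and finitely many functions $\phi_{q_i,y_i}$, $i=1,\dots,m$, differ by less than $\delta>0$ from their values at $x$. Let $q_i=\|j_i(\cdot)\|$, where $j_i:X\to Z_i$ and $Z_i$ is L-embedded. Write $j_i^{**}u^{**}=z_i+s_i$ with $z_i\in Z_i$ and $s_i\in(Z_i)_s$. Put $r_i:=\|s_i\|$, $\eta:=\delta/4$ and
$$K':=\{v\in K:\|j_iv-z_i\|<r_i+\eta,\ i=1,\dots,m\}.$$

We first show that $u^{**}\in\cl_{w^*}K'$. Otherwise some convex weak$^*$ open set $W$ containing $u^{**}$ misses $K'$. The convex set $\{(j_iv-z_i)_i:v\in K\cap W\}$ then misses the product of the open balls of $Z_i$ with center $0$ and radii $r_i+\eta$. By separation there are $z_i^*\in Z_i^*$, not all zero, with
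$$\sum_i\la z_i^*,j_iv-z_i\ra\ge\sum_i(r_i+\eta)\|z_i^*\|\quad\forall v\in K\cap W.$$
Since $u^{**}\in\cl_{w^*}(K\cap W)$, we get $\sum_i\la s_i,z_i^*\ra\ge\sum_i(r_i+\eta)\|z_i^*\|$. This contradicts $\|s_i\|=r_i$.

Take a net $(v_\alpha)$ in $K'$ converging weak$^*$ to $u^{**}$, and let $e\in X$. By the definition of $K'$,
\begin{equation}\label{upper}
q_i(e+v_\alpha-v_\beta)\le q_i(e)+2r_i+2\eta\quad\forall\alpha,\beta.
\end{equation}
The norm of $Z_i^{**}$ is weak$^*$ lower semicontinuous and additive on $Z_i\oplus(Z_i)_s$. Using both facts twice, we obtain
\begin{align}
\liminf_\alpha\liminf_\beta q_i(e+v_\alpha-v_\beta)
&\ge\liminf_\alpha\|j_ie+j_iv_\alpha-z_i-s_i\|\notag\\
&=\liminf_\alpha\|j_ie+j_iv_\alpha-z_i\|+r_i\notag\\
&\ge\|j_ie+s_i\|+r_i=q_i(e)+2r_i.\label{lower}
\end{align}
Moreover, $\lim_\alpha\lim_\beta\la x_l^*,v_\alpha-v_\beta\ra=0$ for each $l$, and $\liminf_\beta\|v_\alpha-v_\beta\|\ge\|v_\alpha-u^{**}\|\ge r$ for each $\alpha$.

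By these relations, \eqref{upper} and \eqref{lower}, we can choose first $\alpha$ and then $\beta$ so that $d:=v_\alpha-v_\beta$ satisfies $\|d\|>r/2$, $|\la x_l^*,d\ra|<\delta$ for all $l$, and
$$-\eta\le q_i(e+d)-q_i(e)-2r_i\le2\eta\quad\mbox{for all $i$ and }e\in\{x,x-y_i\}.$$
Subtracting the estimates for the two values of $e$ gives $|\phi_{q_i,y_i}(x+d)-\phi_{q_i,y_i}(x)|\le3\eta<\delta$. Hence $x+d\in V$.
\end{proof}

\subsection{Spaces with many points of continuity}

\begin{defn}
The space $X$ has the \emph{L-point of continuity property} (L-PCP) if each nonempty bounded subset of $X$ has nonempty relatively $\tau$-open subsets of arbitrarily small diameter.
\end{defn}

This property is clearly invariant under isomorphisms.

\begin{thm}\label{classes}
The Banach space $X$ has the L-PCP in each of the following cases:
\begin{enumerate}
\item[(a)] $X$ has the PCP;
\item[(b)] $X$ is a closed subspace of an L-embedded space;
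\item[(c)] $X$ is a closed subspace of an order continuous Banach lattice and $X$ does not contain $c_0$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Weakly open sets are $\tau$-open.

(b) The norm of $X$ is an L-seminorm. Given a nonempty bounded set $B$ and $\eps>0$, choose $x_0\in B$ with $\|x_0\|>\sup_{x\in B}\|x\|-\eps$. The set
$$\{x\in B:\|x-x_0\|-\|x\|<\eps-\|x_0\|\}$$
is relatively $\tau$-open and contains $x_0$. Each of its points satisfies $\|x-x_0\|<2\eps$.

(c) Let $E$ be the ambient lattice. For $f\in E^*_+$, the formula $q(x):=\la f,|x|\ra$ defines an L-seminorm on $X$, because the Banach space obtained from $(E,q)$ by passing to the quotient and completing is an abstract $L^1$-space. The lattice identity
\begin{equation}\label{lattice}
|d|\wedge|y|=|d|+|y|-\tfrac12\big(|d+y|+|d-y|\big)
\end{equation}
shows that, for $x,x_0\in X$,
$$\la f,|x-x_0|\wedge|x_0|\ra=\phi_{q,x_0}(x)-\tfrac12\phi_{q,2x_0}(x)+q(x_0).$$
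This is a $\tau$-continuous function of $x$ which vanishes at $x_0$. Choosing $f$ as in \eqref{DF} for $y=|x_0|$, we see that $\{x\in X:\big\||x-x_0|\wedge|x_0|\big\|<2\delta\}$ is a $\tau$-neighborhood of $x_0$ for every $\delta>0$.

Suppose that the L-PCP fails. Then there are $\eps>0$ and a nonempty bounded set $B\subseteq X$ whose nonempty relatively $\tau$-open subsets all have diameter greater than $2\eps$. We can therefore choose inductively $x_n\in B$ such that $d_n:=x_{n+1}-x_n$ satisfies
$$\|d_n\|>\eps\quad\mbox{and}\quad\big\||d_n|\wedge|x_n|\big\|<2^{-n}\quad\forall n\ge1.$$
Summing the inequalities $|x_{k+1}|\ge\big||x_k|-|d_k|\big|=|x_k|+|d_k|-2(|d_k|\wedge|x_k|)$ yields
$$\sum_{k=1}^n|d_k|\le|x_{n+1}|+2\sum_{k=1}^n|d_k|\wedge|x_k|.$$
Thus $\|\sum_{k\le n}\pm d_k\|\le\sup_{x\in B}\|x\|+2$ for all $n$ and all signs. By the Bessaga--Pe\l czy\'nski theorem $X$ contains $c_0$, a contradiction.
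\end{proof}

\begin{rmk}
Case (b) covers $L^1(\mu)$, the spaces of Radon measures and, up to isomorphism, $W^{1,1}(\Omega)$ and $BV(\Omega)$ for an open set $\Omega\subseteq\mathbb R^n$. Taking $y=1$ in \eqref{lattice} shows that $\tau$-convergence in $L^1[0,1]$ implies convergence in measure. The idea of an abstract substitute for convergence in measure in L-embedded spaces appears in Pfitzner's work \cite{Pf}. The proof of (c) uses the classical almost disjointness technique of Kadec and Pe\l czy\'nski (see \cite[Section 1.c]{LT}).
\end{rmk}

By a \emph{point of continuity} of a set $G\subseteq X\times X^*$ we shall mean a point at which the identity mapping from $(G,\tau\times\nn)$ to $(G,\nn\times\nn)$ is continuous. A standard nested sets argument produces such points.

\begin{prop}\label{points}
Let $X$ have the L-PCP and let $G\subseteq X\times X^*$ be norm closed. Assume that each point of $G$ has a $\tau\times\nn$-neighborhood which meets $G$ in a bounded set. Then the points of continuity of $G$ are $\tau\times\nn$-dense in $G$.
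\end{prop}

\begin{proof}
In this proof ``open'' refers to the topology $\tau\times\nn$ on $G$. It suffices to find a point of continuity in a given nonempty bounded open set $W_0$.

Suppose that a nonempty open set $W_{n-1}\subseteq W_0$ has been chosen. By regularity there is a nonempty open set $W$ whose $\tau\times\nn$-closure in $G$ lies in $W_{n-1}$ and for which $\pr_{X^*}W$ has diameter less than $1/n$. By the L-PCP there is a $\tau$-open set $O\subseteq X$ such that $O\cap\pr_XW$ is nonempty and has diameter less than $1/n$. Then $W_n:=W\cap(O\times X^*)$ is nonempty and open, its diameter is less than $2/n$, and its norm closure lies in $W_{n-1}$.

Since $G$ is complete, the sets $W_n$ have a common point. They are neighborhoods of this point with diameters tending to zero, so it is a point of continuity.
\end{proof}

\section{The closure of the graph of $S||_AT$}

Let $S:X\tto X^*$ and $T:Y\tto Y^*$ be maximal monotone of type (D) with representative functions $h_S$ and $h_T$, and let $A:X\to Y$ be linear and continuous. Besides \eqref{RC} we shall use the condition
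\begin{equation}\label{IR}
\inte(P_S\cap P_T^A)\ne\emptyset,
\end{equation}
where
$$P_T^A:=\{A^*v^*:(Aw,v^*)\in\dom h_T\mbox{ for some }w\in X\}.$$
For $Y=X$ and $A=\id_X$ it says that $\inte P_S\cap\inte P_T\ne\emptyset$, and then it implies \eqref{RC}.

We begin with this case, in an arbitrary Banach space. In the next three lemmas we assume that $Y=X$ and $A=\id_X$, and we fix $b\in\inte P_S\cap\inte P_T$. By Theorem \ref{BLthm}, the operator $M:=\oS||\oT$ is maximal monotone of type (D) with representative function $h_M:=\cl(h_S\square_1h_T)$.

\begin{lem}\label{bound}
There are $\rho,\kappa>0$ such that, for $Q\in\{S,T\}$, the following statements hold:
\begin{enumerate}
\item[(i)] for each $y^*\in b+\rho B_{X^*}$ there is $y\in\kappa B_X$ with $\gamma_Q(y,y^*)\le\kappa$;
\item[(ii)] for all $(u,u^*)\in X\times X^*$,
$$\rho\|u\|\le\la u^*-b,u\ra+2\gamma_Q(u,u^*)+\kappa(\|u^*-b\|+\rho+2).$$
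\end{enumerate}
\end{lem}

\begin{proof}
For (i), apply Lemma \ref{open} to the function $(y,y^*)\mapsto\max\{h_Q(y,y^*),\|y\|\}$ and to $L=\pr_{X^*}$. Then enlarge $\kappa$ to absorb the bounded term $\la y^*,y\ra$.

For (ii), let $(y,y^*)$ be as in (i). Since $h_Q$ is convex and $\gamma_Q$ is nonnegative at the midpoint of $(u,u^*)$ and $(y,y^*)$, we have
$$\la u^*-y^*,u-y\ra\ge-2\gamma_Q(u,u^*)-2\gamma_Q(y,y^*).$$
Hence
$$\la y^*-b,u\ra\le\la u^*-b,u\ra+\kappa(\|u^*-b\|+\rho)+2\gamma_Q(u,u^*)+2\kappa.$$
Taking the supremum over $y^*\in b+\rho B_{X^*}$ gives (ii).
\end{proof}

\begin{lem}\label{seq}
The operator $M$ has the following properties.
\begin{enumerate}
\item[(i)] For each $(x,x^*)\in G(M)$ there are bounded sequences $(u_n)$ and $(w_n)$ in $X$ and a sequence $(x_n^*)$ in $X^*$ with
$$u_n+w_n\to x,\qquad x_n^*\to x^*,\qquad\gamma_S(u_n,x_n^*)\to0,\qquad\gamma_T(w_n,x_n^*)\to0.$$
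\item[(ii)] Each point of $X^{**}\times X^*$ has a $w^*\times\nn$-neighborhood which meets $G(M)$ in a bounded set.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Since $h_M(x,x^*)=\la x^*,x\ra$, the definition of $h_M$ provides sequences with $u_n+w_n\to x$, $x_n^*\to x^*$ and $h_S(u_n,x_n^*)+h_T(w_n,x_n^*)\to\la x^*,x\ra$. The sum of the nonnegative numbers $\gamma_S(u_n,x_n^*)$ and $\gamma_T(w_n,x_n^*)$ therefore tends to zero. Adding the inequalities of Lemma \ref{bound}(ii) for $S$ and $T$, we obtain
\begin{equation}\label{est}
\rho\|x\|\le\rho\limsup_n(\|u_n\|+\|w_n\|)\le\la x^*-b,x\ra+2\kappa(\|x^*-b\|+\rho+2).
\end{equation}
In particular, both sequences are bounded.

(ii) Given $(z^{**},z^*)$, consider the points $(x,x^*)\in G(M)$ with $\|x^*-z^*\|<\rho/2$ and $\la x-z^{**},z^*-b\ra<1$. They satisfy
$$\la x^*-b,x\ra\le\tfrac\rho2\|x\|+\la z^{**},z^*-b\ra+1,$$
so they form a bounded set by \eqref{est}.
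\end{proof}

The next lemma says that we stay close to $G(M)$ when we take the first summand from one approximate splitting of $x$ and the second summand from another.

\begin{lem}\label{mix}
In the situation of Lemma \ref{seq}(i), put $K_n:=\co\{u_k:k\ge n\}$. Then
$$\lim_{n\to\infty}\ \sup_{u,v\in K_n}\dist\big((x+u-v,x^*),G(M)\big)=0.$$
\end{lem}

\begin{proof}
Choose positive numbers $\eps_n\to0$ such that $\|u_k+w_k-x\|$, $\|x_k^*-x^*\|$, $\gamma_S(u_k,x_k^*)$ and $\gamma_T(w_k,x_k^*)$ are at most $\eps_n$ for all $k\ge n$. Below, $O(\eps_n)$ denotes a number or a vector whose norm is at most $\eps_n$ times a constant independent of $n$, $u$ and $v$.

Let $u=\sum\lambda_ku_k$ and $v=\sum\mu_ku_k$ be finite convex combinations with indices $k\ge n$. Put
$$u^*:=\sum\lambda_kx_k^*,\qquad w:=\sum\mu_kw_k,\qquad w^*:=\sum\mu_kx_k^*.$$
Then $u+w=x+u-v+O(\eps_n)$, and both $u^*$ and $w^*$ lie within $\eps_n$ of $x^*$. As the sequences are bounded, for $k\ge n$ we have $h_S(u_k,x_k^*)=\la x^*,u_k\ra+O(\eps_n)$ and $h_T(w_k,x_k^*)=\la x^*,w_k\ra+O(\eps_n)$. By convexity,
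\begin{equation}\label{conv}
h_S(u,u^*)+h_T(w,w^*)\le\la x^*,u+w\ra+O(\eps_n).
\end{equation}

Next we move $u^*$ and $w^*$ to a common point. Put $t:=\eps_n/(\rho+\eps_n)$ and
$$z^*:=(1-t)x^*+tb,\qquad\tilde u^*:=b+\frac\rho{\eps_n}(x^*-u^*),\qquad\tilde w^*:=b+\frac\rho{\eps_n}(x^*-w^*).$$
Then $\tilde u^*,\tilde w^*\in b+\rho B_{X^*}$ and
$$z^*=(1-t)u^*+t\tilde u^*=(1-t)w^*+t\tilde w^*.$$
By Lemma \ref{bound}(i) there are $\tilde u,\tilde w\in\kappa B_X$ for which $h_S(\tilde u,\tilde u^*)$ and $h_T(\tilde w,\tilde w^*)$ are at most $\kappa(1+\|b\|+\rho)$. Let $z:=(1-t)(u+w)+t(\tilde u+\tilde w)$. Since $t=O(\eps_n)$, we have $(z,z^*)=(x+u-v,x^*)+O(\eps_n)$. Convexity and \eqref{conv} give
\begin{align*}
h_M(z,z^*)&\le h_S\big((1-t)u+t\tilde u,z^*\big)+h_T\big((1-t)w+t\tilde w,z^*\big)\\
&\le(1-t)\la x^*,u+w\ra+O(\eps_n)=\la z^*,z\ra+O(\eps_n).
\end{align*}
By Theorem \ref{BR}, the distance from $(z,z^*)$ to $G(M)$ is at most a constant times $\sqrt{\eps_n}$. The assertion follows.
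\end{proof}

\begin{thm}\label{exact}
Let $X$ be any nonzero Banach space, and let $S,T:X\tto X^*$ be maximal monotone of type (D) with representative functions such that $\inte P_S\cap\inte P_T\ne\emptyset$. Then every point of continuity of $G(\oS||\oT)$ belongs to $G(S||T)$.
\end{thm}

\begin{proof}
Let $(x,x^*)$ be a point of continuity of $G(M)$. Take sequences as in Lemma \ref{seq}(i) and a weak$^*$ cluster point $u^{**}\in X^{**}$ of $(u_n)$. We claim that $u^{**}\in X$.

Suppose that $r:=\dist(u^{**},X)>0$. There are $\delta>0$ and finitely many generating functions $\phi_i$ of $\tau$ such that, for $(y,y^*)\in G(M)$,
\begin{equation}\label{cont}
\max_i|\phi_i(y)-\phi_i(x)|<2\delta\ \mbox{ and }\ \|y^*-x^*\|<\delta\quad\Longrightarrow\quad\|y-x\|<r/4.
\end{equation}
Let $\Lambda\ge1$ be a common Lipschitz constant of the $\phi_i$ and put $\eta:=\min\{\delta/\Lambda,r/4\}$. Fix $n$ for which the supremum in Lemma \ref{mix} is less than $\eta$. Since $u^{**}\in\cl_{w^*}K_n$, Lemma \ref{diff} provides $u,v\in K_n$ with
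$$\|u-v\|>r/2\quad\mbox{and}\quad\max_i|\phi_i(x+u-v)-\phi_i(x)|<\delta.$$
Choose $(y,y^*)\in G(M)$ at distance less than $\eta$ from $(x+u-v,x^*)$. It satisfies the premise of \eqref{cont}, while $\|y-x\|>r/2-\eta\ge r/4$. This contradiction proves the claim.

Write $u:=u^{**}\in X$. Along a subnet we have $u_n\to u$ and $w_n\to x-u$ weakly, and so $\la x_n^*,u_n\ra\to\la x^*,u\ra$ and $\la x_n^*,w_n\ra\to\la x^*,x-u\ra$. As $h_S$ and $h_T$ are weakly lower semicontinuous, it follows that $\gamma_S(u,x^*)=\gamma_T(x-u,x^*)=0$. Thus $x^*\in S(u)\cap T(x-u)$.
\end{proof}

We can now prove the main result. No assumption is made on the space $Y$ or on $D(\oS)$.

\begin{thm}\label{main}
Let $X$ and $Y$ be nonzero Banach spaces and assume that $X$ has the L-PCP. Let $S:X\tto X^*$ and $T:Y\tto Y^*$ be maximal monotone of type (D) with representative functions $h_S$ and $h_T$, and let $A:X\to Y$ be linear and continuous. If \eqref{RC} and \eqref{IR} hold, then:
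\begin{enumerate}
\item[(i)] $G(S||_AT)$ is $\tau\times\nn$-dense in $G(\oS||_A\oT)$, and
$$G(\oS||_A\oT)=\cl_{w\times\nn}G(S||_AT);$$
\item[(ii)] $S||_AT$ and $\oS||_A\oT$ have the same Gossez closure, and each point of the graph of this closure is the $w^*\times\nn$-limit of a bounded net in $G(S||_AT)$;
\item[(iii)] $\oS||_A\oT$ is the only maximal monotone extension of $S||_AT$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume first that $Y=X$ and $A=\id_X$, and let $M=\oS||\oT$. Clearly $G(S||T)\subseteq G(M)$. The set $G(M)$ is norm closed, and by Lemma \ref{seq}(ii) it satisfies the boundedness hypothesis of Proposition \ref{points}. That proposition and Theorem \ref{exact} show that $G(S||T)$ is $\tau\times\nn$-dense, hence also $w\times\nn$-dense, in $G(M)$.

By Lemma \ref{seq}(ii), every $w^*\times\nn$-convergent net in $G(M)$ is eventually bounded. Consequently, for fixed $(p^{**},p^*)\in X^{**}\times X^*$, the inequality
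\begin{equation}\label{related}
\la p^{**}-y,p^*-y^*\ra\ge0
\end{equation}
is preserved when $(y,y^*)$ passes to the limit along such a net.

Apply this with $(p^{**},p^*)\in G(M)$. It shows that each point of $\cl_{w\times\nn}G(M)$ is monotonically related to $G(M)$, and so belongs to $G(M)$ by maximality. This proves (i).

Next, if \eqref{related} holds for all $(y,y^*)\in G(S||T)$, then by (i) it holds on $G(M)$. Hence the Gossez closure of $S||T$ is $\overline M$. Since $M$ is of type (D), each point of $G(\overline M)$ lies in the $w^*\times\nn$-closure of $G(M)$, and therefore in that of $G(S||T)$. A net in $G(S||T)$ converging to it is eventually bounded, which proves (ii).

The graph of any monotone extension of $S||T$ is contained in $G(\overline M)\cap(X\times X^*)=G(M)$. This proves (iii).

We turn to the general case. Let $C$ be the set in parentheses in \eqref{RC}. By \eqref{IR} there is $(Aw_0,v_0^*)\in\dom h_T$ with $b:=A^*v_0^*\in\inte P_S$. For all $p^*\in P_S$ and $v^*\in Y^*$, the set $C$ contains
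$$(Aw_0,v_0^*,p^*)-\big(Aw_0,\,v_0^*-v^*,\,A^*(v_0^*-v^*)\big)=(0,\,v^*,\,p^*-b+A^*v^*).$$
Thus the closed linear subspace $\cone C$ contains $\{0\}\times Y^*\times X^*$. It follows that
$$\cone C=\cone\big(\pr_Y(\dom h_T)-\im A\big)\times Y^*\times X^*,$$
and so $0\in\ic(\pr_Y(\dom h_T)-\im A)$. By Theorem \ref{BLthm}(c), the operator $N:=A^*TA$ is maximal monotone of type (D) and has a representative function for which $P_N\supseteq P_T^A$.

The first part of the proof now applies to $S||N=S||_AT$. By Theorem \ref{BLthm}(a), the operator $\oS||_A\oT$ is a maximal monotone extension of $S||N$, so it equals $\oS||\overline N$. All three statements follow.
\end{proof}

In \cite[Theorem 4.3]{BL} the generalized interiors of $R(S)-R(T)$ and of $P_S-P_T$ are identified when $D(\oS)\subseteq X$. Theorem \ref{main} gives a counterpart without this hypothesis.

\begin{cor}\label{ranges}
Let $X$ have the L-PCP, and let $S,T:X\tto X^*$ be maximal monotone of type (D) with representative functions such that $\inte P_S$ and $\inte P_T$ are nonempty. Then
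$$\inte(R(S)-R(T))=\inte(P_S-P_T).$$
If this set contains $0$, then $\cl(R(S)\cap R(T))=\cl R(S)\cap\cl R(T)$.
\end{cor}

\begin{proof}
The open convex set $\inte P_S-\inte P_T$ is dense in $P_S-P_T$, so it equals $\inte(P_S-P_T)$. Let $a^*$ belong to it. The operator $T':=T+a^*$ is of type (D) and has the representative function $h_T(x,x^*-a^*)+\la a^*,x\ra$, for which $P_{T'}=P_T+a^*$. By Theorem \ref{main}, $G(S||T')\ne\emptyset$, that is, $a^*\in R(S)-R(T)$. Since $R(S)-R(T)\subseteq P_S-P_T$, the first formula follows.

Suppose now that $0\in\inte(P_S-P_T)$. By Theorem \ref{main}, the set $R(S)\cap R(T)=R(S||T)$ is dense in $R(M)$. By Theorem \ref{BR}, $\cl R(M)\supseteq P_M\supseteq P_S\cap P_T$. Finally, $\cl(P_S\cap P_T)=\cl P_S\cap\cl P_T=\cl R(S)\cap\cl R(T)$, because the two convex sets have a common interior point. This gives one inclusion, and the other is obvious.
\end{proof}

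\begin{ex}\label{sharp}
We show that in no nonreflexive space can condition \eqref{IR} be omitted from Theorem \ref{main}, or the weak topology be replaced by the norm topology. By James' theorem \cite{Ja} there is $x_0^*\in X^*$ of norm one which does not attain its norm. Let $S:=\partial\delta_{B_X}$. We use the representative functions $f(x)+f^*(x^*)$. Then $P_S=X^*$, and $tx_0^*\notin R(S)$ for all $t>0$.

(a) Let $T$ be the constant operator with value $x_0^*$. Then \eqref{RC} holds for $A=\id_X$, but $G(S||T)=\emptyset$.

(b) Let $T:=\partial\delta_D$, where $D:=3B_X\cap\ker x_0^*$. Then $P_T=X^*$, so \eqref{IR} holds as well. Theorem \ref{BLthm}(b) gives $\oS||\oT=\partial\delta_C$ with $C:=\cl(B_X+D)$.

If $\|y\|<2$ and $|\la x_0^*,y\ra|<1$, then there is $u\in B_X$ with $\la x_0^*,u\ra=\la x_0^*,y\ra$, and $y-u\in D$. Hence $y\in C$. Choose $x$ with $\|x\|<2$ and $\la x_0^*,x\ra=1$. Near $x$, the set $C$ then coincides with the half-space $\{y:\la x_0^*,y\ra\le1\}$. So $(x,x_0^*)\in G(\oS||\oT)$, and all points of this graph which are close to $(x,x_0^*)$ in norm have the form $(y,tx_0^*)$ with $t>0$. None of them belongs to $G(S||T)$.
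\end{ex}

\section{Particular cases}

We first consider a class of spaces in which Theorem \ref{main} has a converse. We then determine the operators for which no closure is needed.

\subsection{Banach lattices and their subspaces}

\begin{thm}\label{dichotomy}
Let $X\ne\{0\}$ be a Banach lattice or a closed subspace of an order continuous Banach lattice. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $X$ does not contain $c_0$;
\item[(ii)] $X$ has the L-PCP;
\item[(iii)] the conclusions of Theorem \ref{main} hold for all $Y$, all $A$ and all maximal monotone operators $S$ and $T$ of type (D) which satisfy \eqref{RC} and \eqref{IR};
\item[(iv)] $S||T$ has a unique maximal monotone extension whenever $S,T:X\tto X^*$ are maximal monotone of type (D) with bounded domains;
\item[(v)] $G(\partial f||\partial g)\ne\emptyset$ whenever $f$ and $g$ are proper, convex and lower semicontinuous functions on $X$ with bounded domains.
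\end{enumerate}
The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(v)$\Rightarrow$(i) hold in every nonzero Banach space.
\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii) A Banach lattice which does not contain $c_0$ is order continuous, so Theorem \ref{classes}(c) applies in both cases.

(ii)$\Rightarrow$(iii) This is Theorem \ref{main}.

(iii)$\Rightarrow$(iv) For the Fitzpatrick functions we have $P_S=P_T=X^*$, so \eqref{RC} and \eqref{IR} hold with $A=\id_X$.

(iv)$\Rightarrow$(v) Every constant operator is a maximal monotone extension of the operator with empty graph.

(v)$\Rightarrow$(i) Suppose that $j:c_0\to X$ is an isomorphic embedding, and let $f$ be the indicator function of $j(B_{c_0})$. A functional $x^*$ belongs to $R(\partial f)$ exactly when $j^*x^*\in\ell^1$ attains its norm on $c_0$, that is, when $j^*x^*$ has finite support. Since $j^*$ is onto, there is $a^*\in X^*$ with $j^*a^*=(2^{-n})_n$. For $g:=f+a^*$, the set $R(\partial g)=a^*+R(\partial f)$ is disjoint from $R(\partial f)$. Hence $G(\partial f||\partial g)=\emptyset$.
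\end{proof}

\begin{rmk}
Theorem \ref{dichotomy} applies in particular to every closed subspace of a space with an unconditional basis. For a general Banach space we have proved only that the L-PCP is sufficient for (iii) and that the absence of $c_0$ is necessary. We do not claim a characterization in that generality.
\end{rmk}

\subsection{The maximal monotonicity of $S||T$}

Our last result holds in every Banach space. It shows that the hypothesis $D(\oS)\subseteq X$ of \cite{BL} is necessary, for each single operator $S$, if one wants maximality without passing to a closure.

\begin{thm}\label{equality}
Let $S:X\tto X^*$ be maximal monotone of type (D) with representative function $h_S$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $D(\oS)\subseteq X$;
\item[(ii)] $S||T$ is maximal monotone for every maximal monotone operator $T:X\tto X^*$ of type (D) which has a representative function with $0\in\ic(P_S-P_T)$;
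\item[(iii)] $S||\partial g$ is maximal monotone for every proper, convex and lower semicontinuous function $g$ on $X$ with bounded domain.
\end{enumerate}
\end{thm}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is due to Bo\c{t} and L\'aszl\'o (Theorem \ref{BLthm}). The implication (ii)$\Rightarrow$(iii) holds because $P_T=X^*$ for the Fitzpatrick function of $T=\partial g$.

To prove (iii)$\Rightarrow$(i), let $(x^{**},x^*)\in G(\oS)$ with $x^{**}\notin X$. We first find a nonempty bounded closed convex set $C\subseteq X$, a functional $y^*\in X^*$ and a point $u^{**}\in\cl_{w^*}C$ such that
\begin{enumerate}
\item[($\alpha$)] $(u^{**},x^*)\in G(\oS)$ and $\la u^{**},y^*\ra=\sup_{u\in C}\la y^*,u\ra$;
\item[($\beta$)] no maximizer of $y^*$ on $C$ belongs to $S^{-1}(x^*)$.
\end{enumerate}
Put $r:=\|x^{**}\|$ and consider the bounded closed convex set $K:=S^{-1}(x^*)\cap rB_X$.

If $K$ is not weakly compact, James' theorem \cite{Ja} provides a functional $y^*$ which does not attain its supremum on $C:=K$. Let $u^{**}$ maximize $y^*$ on the weak$^*$ compact set $\cl_{w^*}K$. This set is contained in the weak$^*$ closed set $\oS^{-1}(x^*)$, so ($\alpha$) and ($\beta$) hold.

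If $K$ is weakly compact, possibly empty, then there are $z^*\in X^*$ and a real number $\theta$ with $\la x^{**},z^*\ra>\theta>\la z^*,u\ra$ for all $u\in K$. The set $C:=\{u\in rB_X:\la z^*,u\ra\ge\theta\}$ misses $S^{-1}(x^*)$, and $x^{**}\in\cl_{w^*}C$ by Goldstine's theorem. So ($\alpha$) and ($\beta$) hold with $y^*:=0$ and $u^{**}:=x^{**}$.

Now let $g:=\delta_{-C}+x^*+y^*$ and $T:=\partial g$. Then $(w,w^*)\in G(T)$ if and only if $-w\in C$ and
\begin{equation}\label{subdiff}
\la x^*-w^*,-u-w\ra\ge\la y^*,u+w\ra\quad\forall u\in C.
\end{equation}
In particular, $w\in T^{-1}(x^*)$ exactly when $-w$ maximizes $y^*$ on $C$. By ($\beta$), $(0,x^*)\notin G(S||T)$. On the other hand, letting $u$ tend weak$^*$ to $u^{**}$ in \eqref{subdiff} and using ($\alpha$), we obtain
$$\la-u^{**}-w,x^*-w^*\ra\ge\la u^{**}+w,y^*\ra\ge0\quad\forall(w,w^*)\in G(T).$$
Hence $(-u^{**},x^*)\in G(\oT)$, and so $(0,x^*)\in G(\oS||\oT)$. By Theorem \ref{BLthm}, the operator $\oS||\oT$ is monotone. It is therefore a proper monotone extension of $S||\partial g$, and (iii) fails.
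\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} C.D. Aliprantis, O. Burkinshaw, \emph{Positive Operators}, Springer, Dordrecht, 2006.
\bibitem{BS} H.H. Bauschke, S. Simons, \emph{Stronger maximal monotonicity properties of linear operators}, Bull. Austral. Math. Soc. 60 (1999), 163--174.
\bibitem{BP} C. Bessaga, A. Pe\l czy\'nski, \emph{On bases and unconditional convergence of series in Banach spaces}, Studia Math. 17 (1958), 151--164.
\bibitem{BJM} J.M. Borwein, M. Jim\'enez-Sevilla, J.P. Moreno, \emph{Antiproximinal norms in Banach spaces}, J. Approx. Theory 114 (2002), 57--69.
\bibitem{Bo} R.I. Bo\c{t}, \emph{Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator}, arXiv:2609.13906, 2026.
\bibitem{BL} R.I. Bo\c{t}, S. L\'aszl\'o, \emph{On the generalized parallel sum of two maximal monotone operators of Gossez type (D)}, J. Math. Anal. Appl. 391 (2012), 82--98. Statements are numbered as in arXiv:1106.2069.
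\bibitem{ET} M. Edelstein, A.C. Thompson, \emph{Some results on nearest points and support properties of convex sets in $c_0$}, Pacific J. Math. 40 (1972), 553--560.
\bibitem{Fi} S. Fitzpatrick, \emph{Representing monotone operators by convex functions}, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988), 59--65.
\bibitem{Go} J.-P. Gossez, \emph{Op\'erateurs monotones non lin\'eaires dans les espaces de Banach non r\'eflexifs}, J. Math. Anal. Appl. 34 (1971), 371--395.
\bibitem{HWW} P. Harmand, D. Werner, W. Werner, \emph{M-Ideals in Banach Spaces and Banach Algebras}, Lecture Notes in Math. 1547, Springer, Berlin, 1993.
\bibitem{Ja} R.C. James, \emph{Weakly compact sets}, Trans. Amer. Math. Soc. 113 (1964), 129--140.
\bibitem{LT} J. Lindenstrauss, L. Tzafriri, \emph{Classical Banach Spaces II}, Springer, Berlin, 1979.
\bibitem{MS1} M. Marques Alves, B.F. Svaiter, \emph{Br\o ndsted--Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces}, J. Convex Anal. 15 (2008), 693--706.
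\bibitem{MS2} M. Marques Alves, B.F. Svaiter, \emph{On Gossez type (D) maximal monotone operators}, J. Convex Anal. 17 (2010), 1077--1088.
\bibitem{Pa} G.B. Passty, \emph{The parallel sum of nonlinear monotone operators}, Nonlinear Anal. 10 (1986), 215--227.
\bibitem{PZ} J.-P. Penot, C. Z\u{a}linescu, \emph{Some problems about the representation of monotone operators by convex functions}, ANZIAM J. 47 (2005), 1--20.
\bibitem{Pf} H. Pfitzner, \emph{L-embedded Banach spaces and measure topology}, Israel J. Math. 205 (2015), 421--451.
\bibitem{Si} S. Simons, \emph{Quadrivariate existence theorems and strong representability}, Optimization 60 (2011), 875--891; arXiv:0809.0325.
\bibitem{Ya} W. Yang, \emph{Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification}, arXiv:2609.10487, 2026.
\bibitem{Yao} L. Yao, \emph{Finer properties of ultramaximally monotone operators on Banach spaces}, J. Convex Anal. 23 (2016), 1205--1218.
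\end{thebibliography}

\end{document}
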